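# THE PRICE OF CONFIDENCE IN NOISY GROUP TESTING WITH I.I.D. EXCHANGEABLE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many more tests are needed to find $K$ defectives among $N$ items reliably than to find them with a tiny probability? We bound this ratio without computing either number. Suppose that $K\to\infty$, $K\le N/3$, the pools are i.i.d. and exchangeable, and each outcome is an arbitrary memoryless noisy function of the number of defectives in the pool. Suppose also that polynomially many tests achieve error $1/2$. Then the optimal numbers of tests for any two fixed error probabilities differ by a factor $1+O(\log\log K/\log K)$. Moreover, a success probability $\exp(-K^\gamma)$, with $0\le\gamma<1$, can be raised to $1-K^{-\beta}$ by multiplying the number of tests by $(1+\beta)/(1-\gamma)+o(1)$. Both bounds hold in a wider class of permutation-symmetric models, and both are optimal in that class.

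***Index Terms*— Noisy group testing, Strong converse, Sharp threshold, Exchangeable covariates, Reverse hypercontractivity**

## 1. INTRODUCTION

In noisy group testing, a small set of defective items must be identified from unreliable tests on pools. Tan and Atia [1] argued that the allowed error probability has almost no effect on the number of tests. Their evidence is a lower bound, valid for every fixed error probability, in terms of the mutual information expression of [2]. Such a bound establishes the claim only where it is achievable. It is not achievable in general, even for noiseless Bernoulli testing with $K=N^\theta$ and $\theta$ close to one [3].

We therefore ask whether the claim holds at the *true* threshold, whatever that is, for every noise model. More precisely, we ask how large the price of confidence can be in the worst model.

**Related Work:** Strong converses relative to capacity and mutual information bounds appear in [4–6]. Strong converses at the true threshold have come from locating that threshold. Chen and Scarlett [7] did so for symmetric binary noise and two random designs, with $K=\Theta(N^\theta)$. Coja-Oghlan *et al.* [8] treated binary channels with constant-column designs. Threshold tests [9] and noisy quantitative tests [10] have needed separate analyses. The all-or-nothing theory of [11] covers a class of models at once, but concerns noiseless channels and approximate recovery.

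Sharp thresholds can also be proved without being located. Friedgut and Kalai [12] do this for symmetric monotone events, and Tillich and Zémor [13] for linear codes of large distance. These theorems do not apply here, since a further noisy test can spoil a correct decision and the tests may be of many inequivalent kinds. Our strategy is closer in spirit to that of Abbe and Sandon [14], who use symmetry to boost weak decoders of Reed–Muller codes.

**Main Contributions:** We prove one non-asymptotic inequality that compares the numbers of tests at two confidence levels. It holds for every permutation-symmetric model with i.i.d. tests, provided that $K$ is large, $K\le N/3$, and the parameters are not too extreme (Theorem 3). It yields the strong converse for every noise model under the conditions in the abstract. This includes dilution, threshold and quantitative tests, continuous outcomes, and the linear regime. We know of no earlier strong converse at the true threshold in this generality. Matching examples show that the leading constant and the order $\log\log K/\log K$ are optimal over symmetric models.

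**Paper Outline:** Section 2 gives the model and two lemmas. Section 3 states the results, and Section 4 proves them. Section 5 treats extensions, and Section 6 records what remains open.

## 2. PROBLEM SETUP AND TWO LEMMAS

### 2.1. Symmetric Testing Models

An unknown set $S\subset[N]$ has exactly $K$ elements. Each test leaves a *record* $Z$ in a measurable space $\Omega$, normally the pool together with the outcome. The records are i.i.d. with law $P_S$. Logarithms are natural.

The model is *symmetric* if the permutations of $[N]$ act measurably on $\Omega$ and $Z\sim P_S$ implies $\pi Z\sim P_{\pi S}$. It is *$M$-bounded* if some measure $\mu$ of total mass $M$ satisfies $P_S\le\mu$ for all $S$. The least possible $\log M$ is the maximal leakage of one test [15].

For example, let $Z=(X,Y)$, where $X=(X_1,\dots,X_N)$ is exchangeable and $Y$ is drawn from a channel that depends only on the multiset $\{X_i:i\in S\}$. This model is symmetric, and it is $M$-bounded in the following cases.

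- If $Y$ lies in a finite set $\mathcal Y$, take $M=|\mathcal Y|$.
- If $X\in\{0,1\}^N$ and $Y$ is arbitrary, take $M=K+1$, by summing the channel over the possible counts.
- If $Y=\phi(A\sum_{i\in S}X_i+W)$, with $W$ independent standard normal and $\phi$ measurable, take $M=1+|A|N\,\mathbb E|X_1|$. Indeed, the upper envelope of the unit-variance normal densities with means in an interval of length $L$ has integral $1+L/\sqrt{2\pi}$.

### 2.2. Definitions of Error Probability

Estimators see the full records and may be randomized. Let $T(\varepsilon)$ be the least number of tests with which some estimator has error probability at most $\varepsilon$ for every $S$.

To *symmetrize* a procedure, apply a uniformly random permutation to all records, run the procedure, and undo the permutation on its output. The law of the output then commutes with relabelling of the items. In particular, average and maximum error give the same $T(\varepsilon)$.

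### 2.3. A List Lemma and a Voting Lemma

The first lemma takes the place of the blowing-up lemma [16] used in [1].

**Lemma 1 (Short Lists).** *Consider an $M$-bounded model. Let $T\ge1$, $\alpha,\zeta\in(0,1)$ and $\eta\in(0,1]$. Suppose an estimator using $T$ tests is correct with probability at least $\alpha$ for every $S$. Then $T+\lfloor2\eta T\rfloor$ tests yield a list of at most $e^\lambda$ sets that misses $S$ with probability at most $\zeta+e^{-\eta T/3}$, for every $S$, where*
$$\lambda=1+\frac{36}{\eta}\log(2TM)\log\frac1{\alpha\zeta}.\tag{1}$$

Smoothing against a dominating measure by reverse hypercontractivity [17] is an idea of Liu, van Handel and Verdú [18]. We add a few spare tests, which reduces the usual $\sqrt T$ loss to $\log T$. Talagrand's inequality for two biases on the cube [19, Sec. 2.3] is an earlier example of slack removing the dimension from a concentration bound.

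**Lemma 2 (Voting).** *Let $1\le a<b$ be integers, and let $f:\mathcal Z^a\to\{0,1\}$ be a measurable, possibly randomized rule. There is a rule $g:\mathcal Z^b\to\{0,1\}$, built from $f$ alone, such that for every law $P$ on $\mathcal Z$ and both $i\in\{0,1\}$,*
$$P^b(g=i)\le\left[4b\binom ba P^a(f=i)\right]^{b/(a+1)}.\tag{2}$$

Finner's inequality [20] improves one type of error by requiring unanimity over overlapping subsamples. Lemma 2 improves both types at once. Its combinatorial step is a fractional two-colour analogue of the theorem of Alon, Frankl and Lovász [21]. Voting over subsamples is also familiar from stability selection [22].

## 3. MAIN RESULTS

Write $\ell=\log K$ and $\kappa=(\log\ell)/\ell$.

**Theorem 3 (Price of Confidence).** *For every $R\ge2$ there are constants $K_0$ and $C$ with the following property. Consider a symmetric $M$-bounded model with $K_0\le K\le N/3$, and let $\alpha,\delta\in(0,1)$. Suppose that $T\ge1$ tests achieve success probability at least $\alpha$. Put*
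$$D=\log\frac e\alpha\cdot\frac{\log(NTM)}{\log N},\qquad \rho=\frac{\log(K/\delta)}{\log(K/D)}.\tag{3}$$
*If $D<K$ and $\rho\le R$, then*
$$T(\delta)\le\Big(\rho+C\sqrt{(\rho-1)\kappa}+C\kappa\Big)T.\tag{4}$$

Note that $D\ge1$ and $\rho\ge1$. If $K\to\infty$, $D\le K^{\gamma+o(1)}$ and $\delta\ge K^{-\beta-o(1)}$, for fixed $0\le\gamma<1$ and $\beta\ge0$, then (4) gives
$$T(\delta)\le\left(\frac{1+\beta}{1-\gamma}+o(1)\right)T.\tag{5}$$

**Corollary 4 (Strong Converse at the True Threshold).** *Consider symmetric $M$-bounded models with $K\to\infty$ and $K\le N/3$. Suppose that $M$ and $T^*=T(1/2)$ are at most polynomial in $N$. Fix $\varepsilon,\gamma\in(0,1)$ and $\beta>0$.*

*(a) $T(\varepsilon)=(1+O(\kappa))T^*$.*

*(b) With at most $(1-\gamma)T^*$ tests, every estimator has average success probability at most $\exp(-K^{\gamma-o(1)})$.*

*(c) With $\lceil(1+\beta)T^*\rceil$ tests, some estimator has error probability at most $K^{-\beta+o(1)}$.*

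The exponents in (b) and (c) are those of the coupon collector, for whom each test names a random defective. On this scale, no model covered by the corollary has a slower transition.

**Proposition 5 (Optimality).** *Let $K\to\infty$ with $K\le N/3$.*

*(a) Fix $\beta,\gamma_1,\gamma_2\ge0$ with $\gamma=\gamma_1+\gamma_2<1$. There are symmetric $M$-bounded models and levels $\alpha,\delta$ with*
$$\log(e/\alpha)=K^{\gamma_1+o(1)},\quad \log M=\Theta(K^{\gamma_2}\log N),\quad\delta=\Theta(K^{-\beta}),$$
*for which $T(1-\alpha)\le(1-\gamma+o(1))K\ell$ and $T(\delta)\ge(1+\beta)K\ell$. If $\gamma_1=\beta=0$, then $\alpha$ and $\delta$ are constants.*

*(b) There are symmetric $4N$-bounded models with $T^*=O(N\log N)$ and $T(0.01)\ge(1+\kappa/3)\,T(0.9)$ for all large $K$.*

Thus (5) is attained, and the order $\kappa$ in Corollary 4(a) cannot be improved. Part (a) also shows that the strong converse can fail once a single test may leak $K^{\gamma_2}\log N$ nats with $\gamma_2>0$.

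**Remark:** Some restriction on $K$ is needed at both ends. For fixed $K$, noiseless tests of $xN$ independently chosen single items succeed with limiting probability $(1-e^{-x})^K$, so the threshold is not sharp. For $K=N/2$, tests reporting the parity of the number of defectives in a random pair determine $S$ up to complementation, but never achieve error below $1/2$.

## 4. PROOFS OF THE MAIN RESULTS

*Proof of Lemma 1.* Put $\sigma=1/(TM)$, $\Lambda=3\log(2TM)\ge2$ and $r=\eta/(12\Lambda)$. Fix $S$ and take expectations under $P_S$.

A *slot* $U$ holds one record with probability $1-\eta$ and two independent records with probability $\eta$. Let $\bar f(U)$ be the average of $f$ over the records in the slot. We claim that, for every bounded positive $f$,
$$\mathbb E f^r\cdot\mathbb E\big(\bar f+\sigma\,\mathbb Ef\big)^{-r}\le1.\tag{6}$$

Normalize $\mathbb Ef=1$. Set $H=4/\sigma^2$, $f_1=\min(f,H)$ and $h=f_1+\sigma$. Concavity of $x^r$ gives
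$$f^r\le f_1^r+rH^{r-1}f,\qquad f_1^r\le h^r-r\sigma h^{r-1}.$$
Here $H^{r-1}\le\sigma/2$. Also $\mathbb Eh^{r-1}\ge1/2$, by Jensen's inequality and $\mathbb Eh\le2$. Hence $\mathbb Ef^r\le\mathbb Eh^r$. Since $\bar f+\sigma\ge\bar h$, it suffices to show that $\mathbb Eh^r\cdot\mathbb E\bar h^{-r}\le1$.

The oscillation of $\log h$ is at most $\Lambda$. Rescale $h$ so that $V=\log h(Z)$ has mean zero. Let $v=\mathbb EV^2$, let $V'$ be an independent copy of $V$, and put
$$V''=\log\frac{e^V+e^{V'}}2=\frac{V+V'}2+\log\cosh\frac{V-V'}2.$$
Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\log\cosh x\ge x^2/(2+2|x|)$. Therefore
$$\mathbb EV''\ge\frac{\mathbb E(V-V')^2}{8\Lambda}=\frac v{4\Lambda}.$$
Since $V''$ lies between $V$ and $V'$, we also have $|V''|\le\Lambda$ and $\mathbb E(V'')^2\le2v$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Eh^r\le1+r^2v,\qquad \mathbb E\bar h^{-r}\le1+2r^2v-\frac{\eta rv}{4\Lambda}=1-r^2v.$$
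This proves (6).

Now define a Markov kernel $\Phi$ from slots to records. With probability $T/(T+1)$, it returns a uniformly chosen record of the slot. Otherwise it returns a draw from $\mu/M$. The kernel does not depend on $S$, and
$$\Phi f\ge c\,(\bar f+\sigma\,\mathbb Ef),\qquad c=T/(T+1).$$
Writing $\|f\|_p=(\mathbb Ef^p)^{1/p}$, inequality (6) gives $\|\Phi f\|_{-r}\ge c\|f\|_r$.

This bound tensorizes. Let $\Phi'$ be the product kernel on slots $U'=(U_2,\dots,U_T)$. For bounded positive $F$ on $\Omega^T$,
$$\|\Phi^{\otimes T}F\|_{-r}\ge c\,\big\|\|\Phi'F\|_{r,Z_1}\big\|_{-r,U'}\ge c\,\big\|\|\Phi'F\|_{-r,U'}\big\|_{r,Z_1}\ge c^T\|F\|_r.\tag{7}$$
The second inequality is concavity of the harmonic mean, applied to $(\Phi'F)^r$. The third is induction on the number of slots. Monotone convergence extends (7) to bounded $F\ge0$.

Let $F_{S'}$ be the probability that the given estimator outputs $S'$, as a function of its $T$ records. Put $G_{S'}=\Phi^{\otimes T}F_{S'}$ and output the list $\{S':G_{S'}\ge e^{-\lambda}\}$. Since $\sum_{S'}G_{S'}\le1$, the list has at most $e^\lambda$ members.

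We have $\mathbb EF_S^r\ge\mathbb EF_S\ge\alpha$ and $c^T\ge1/e$. So (7) gives $\mathbb EG_S^{-r}\le e^r/\alpha$, and Markov's inequality gives
$$\Pr(G_S<e^{-\lambda})\le e^{r-r\lambda}/\alpha=\zeta.$$
Filling the slots takes $T+\mathrm{Bin}(T,\eta)$ records. This exceeds the budget with probability at most $e^{-\eta T/3}$, in which case we output the empty list. □

*Proof of Lemma 2.* We may assume that $f$ is deterministic. Otherwise, attach an independent uniform tag in $\mathbb R/\mathbb Z$ to each input, and seed $f$ with the sum of the tags of its arguments.

Put $q=(a+1)/b$. Given $z\in\mathcal Z^b$, colour each $a$-subset $I\subset[b]$ by $f(z_I)$. Call a colour *light* if, for every $c\in[0,\infty)^b$, some $I$ of that colour has $\sum_{k\in I}c_k\le q\sum_kc_k$.

At least one colour is light. If not, let $u$ and $v$ be weight vectors witnessing the two failures, and consider the polytope
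$$\Big\{x\in[0,1]^b:\ u\cdot x\le q\sum_ku_k,\ \ v\cdot x\le q\sum_kv_k\Big\}.$$
It contains $(q,\dots,q)$, so it has a vertex with $\sum_kx_k\ge a+1$. A vertex has at most two fractional coordinates, so at least $a$ of its coordinates equal one. Any $a$ of them form a set that meets both weight bounds. This is a contradiction, whichever colour that set has.

Let $g(z)$ be the smallest light colour. Fix $P$ and $i$, and suppose that $p=P^b(g=i)>0$. Let $Q$ be $P^b$ conditioned on $g=i$. Let $w_k(z_1,\dots,z_k)$ be the conditional density of the $k$th coordinate under $Q$, relative to $P$. Then $\prod_kw_k=1/p$ holds $Q$-almost surely, and $Q(w_k<1/(2b))\le1/(2b)$.

Thus, with $Q$-probability at least $1/2$, all the numbers $c_k=\log(2bw_k)$ are nonnegative. On this event, lightness supplies a set $I$ with $f(z_I)=i$ and
$$\prod_{k\in I}w_k\le(2b)^{-a}\big((2b)^b/p\big)^q=2b\,p^{-q}.\tag{8}$$

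For fixed $I$, the measure $\prod_{k\notin I}w_k\,dP^b$ is a probability measure under which $z_I$ has law $P^a$. So the $Q$-probability that $f(z_I)=i$ and (8) both hold is at most $2b\,p^{-q}P^a(f=i)$. Summing over $I$ gives
$$\frac12\le\binom ba\,2b\,p^{-q}P^a(f=i),$$
which is (2). □

*Proof of Theorem 3.* Throughout, $K$ is large in terms of $R$. The hypotheses give $\log(K/D)\ge\ell/R$, that is, $D\le K^{1-1/R}$.

**Step 0: $T$ is large.** Summing the success probability over $S$ gives $\alpha\binom NK\le M^T$. Since $\log(1/\alpha)\le D\le K/2$, we get $T\log M\ge\frac K2\log(N/K)$. Also
$$\log M\le D\log N\le D(1+\ell)\log(N/K).$$
Hence $T\ge K^{1/R}/(2+2\ell)\ge6\ell^2$.

**Step 1: a short list.** Apply Lemma 1 with $\eta=1/\ell$ and $\zeta=K^{-2}$, and symmetrize. With $T_1\le(1+2/\ell)T$ tests we obtain a list $\mathcal L$ such that
$$\Pr(S\notin\mathcal L)\le2K^{-2},\qquad|\mathcal L|\le e^\lambda,\qquad\lambda\le73\,\ell^2D\log N.\tag{9}$$

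**Step 2: removing distant candidates.** Let $p(S')=\Pr(S'\in\mathcal L)$ when $S$ is the defective set. Then $\sum_{S'}p(S')\le e^\lambda$, and $p$ is invariant under permutations of the non-defectives.

Put $d=\lceil D\ell^4\rceil$, so that $d\le K^{1-1/(2R)}$. Call $S'$ *distant* if $|S'\setminus S|\ge d$. Since $K\le(N-K)/2$, the orbit of a distant set has size at least
$$\binom{N-K}d\ge\Big(\frac{N-K}d\Big)^d\ge N^{d/(4R)}.$$
Hence $p(S')\le e^\lambda N^{-d/(4R)}$ for every distant $S'$.

Let $u=\lceil\ell\rceil$, and take $u+2$ blocks of $\lceil T_1/u\rceil$ records each. For every $K$-set $S'$, apply Lemma 2 with $(a,b)=(u,u+2)$ to the rule $\mathbf 1\{S'\in\mathcal L\}$, treating each block as one input. Let $\mathcal L'$ consist of the sets for which the new rule returns one.

The factor $4b\binom ba$ is at most $K$, so $\Pr(S\notin\mathcal L')\le2/K$. The expected number of distant sets in $\mathcal L'$ is at most
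$$\sum_{S'\text{ distant}}\big(Kp(S')\big)^{1+\frac1{u+1}}\le\exp\Big(2\ell+2\lambda-\frac{d\log N}{4R(u+1)}\Big)\le\frac1K.\tag{10}$$
The last inequality holds because the negative term is at least $\ell^3D\log N/(8R)$ in size, while (9) bounds the other terms by $148\,\ell^2D\log N$.

Let $\hat S$ be the first member of $\mathcal L'$ in a fixed order, or any $K$-set if $\mathcal L'$ is empty. This estimator uses $T_2\le(1+O(1/\ell))T$ tests, and
$$\mathbb E|S\setminus\hat S|=\mathbb E|\hat S\setminus S|\le d+3\le d_1:=2D\ell^4.$$
After symmetrizing again, we have
$$\Pr(j\notin\hat S)\le\frac{d_1}K\quad(j\in S),\qquad\Pr(j\in\hat S)\le\frac{d_1}{N-K}\quad(j\notin S).\tag{11}$$

**Step 3: correcting every item.** Put
$$\omega=\sqrt{(\rho-1)\kappa}+\kappa,\quad x=15R(R+1)\omega,\quad a=\lceil1/x\rceil,\quad b=\lceil(a+1)(\rho+x)\rceil.$$
For large $K$ we have $x\le1$. Consequently $a+1\le3/x$, $b\le\ell$ and $b-a\le3(\rho-1)/x+5$. Write $B=4b\binom ba$, so that $B\le4\ell^{\,b-a+1}$. Using $\log\ell=\kappa\ell$ and $(\rho-1)\kappa\le\omega^2$, we find
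$$Bd_1\le D\,\ell^{\,3(\rho-1)/x+11}\le De^{14\omega\ell}.\tag{12}$$

Take $b$ blocks of $\lceil T_2/a\rceil$ records. For each item $j$, apply Lemma 2 to the rule $\mathbf 1\{j\in\hat S\}$, and declare $j$ defective if the new rule returns one. Let $\tau=b/(a+1)\ge\rho+x$. By (11) and the union bound, the error probability is at most
$$K\Big(\frac{Bd_1}K\Big)^\tau+(N-K)\Big(\frac{Bd_1}{N-K}\Big)^\tau\le2K\Big(\frac{Bd_1}K\Big)^\tau.\tag{13}$$

Let $y=\log(K/D)$. Then $y\ge\ell/R\ge14\omega\ell$, and (12) gives
$$\begin{aligned}\tau\log\frac K{Bd_1}&\ge(\rho+x)(y-14\omega\ell)\\&\ge\rho y+\frac{x\ell}R-14(R+1)\omega\ell\\&=\log\frac K\delta+(R+1)\omega\ell\ \ge\ \log\frac{2K}\delta.\end{aligned}$$
So (13) is at most $\delta$.

The number of tests used is at most $(b/a)T_2+\ell$, and
$$b/a\le(1+x)(\rho+x)+x\le\rho+(R+3)x.$$
Since $T\ge6\ell^2$ and $1/\ell\le\omega$, the total is at most $(\rho+C\omega)T$. □

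*Proof of Corollary 4.* For (a), fix $\varepsilon<1/2$. Apply Theorem 3 with $(T,\alpha,\delta)$ equal to $(T^*,1/2,\varepsilon)$, and again with $(T(1-\varepsilon),\varepsilon,1/2)$. In both cases $D=O(1)$ and $\rho=1+O(1/\ell)$. Together with $T(1-\varepsilon)\le T^*\le T(\varepsilon)$, this proves (a).

For (b), suppose that the success probability is at least $\exp(-K^{\gamma'})$ along a subsequence, where $0<\gamma'<\gamma$. Symmetrizing and applying (5) gives
$$T^*\le\Big(\frac{1-\gamma}{1-\gamma'}+o(1)\Big)T^*,$$
a contradiction.

For (c), apply (5) with $\alpha=1/2$ and $\delta=K^{-\beta'}$, for each fixed $0<\beta'<\beta$. □

*Proof of Proposition 5.* An *$m$-bit checksum* draws $X_1,\dots,X_N$ independently and uniformly from $\mathbb F_2^m$, and reports them together with $\sum_{i\in S}X_i$. A given wrong set matches it with probability $2^{-m}$. In both models below, the record includes the type of the test. Under a uniform prior, the posterior is then uniform on the consistent sets.

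(a) Let $m=\lceil3K^{\gamma_2}\log_2N\rceil$ and $s=\lceil K^{\gamma_1}\rceil$. With probability $q=1/(K\ell)$, a test is an $m$-bit checksum. Otherwise it names a uniformly random defective. We may take $M=N+2^m$.

Use $T=s+\lceil(1-\gamma)K\ell\rceil$ tests. Exactly $s$ are checksums with probability
$$\binom Tsq^s(1-q)^{T-s}\ge e^{-2}\big((1-\gamma)/s\big)^s.$$
Given this, the expected number of unnamed defectives is at most $K^\gamma$. So with probability at least $1/2$, at most $N^{2K^\gamma}$ sets contain all the named items. Each wrong one passes the checksums with probability $2^{-sm}\le N^{-3K^\gamma}$. The success probability is therefore at least
$$\alpha:=\big((1-\gamma)/s\big)^s/(4e^2).$$

Now use $\lfloor(1+\beta)K\ell\rfloor$ tests. With probability $e^{-1-\beta}+o(1)$, none is a checksum. Given this, the number $U$ of unnamed defectives satisfies $\mathbb EU=(1+o(1))K^{-\beta}$ and $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Hence $\Pr(U>0)\ge K^{-\beta}/3$. When $U>0$, at least two sets are consistent. The error probability thus exceeds $\delta:=e^{-1-\beta}K^{-\beta}/7$.

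(b) Let $n=N-K$ and $T_0=K\ell+n\log n+1$. A test names a uniformly random defective with probability $K\ell/T_0$, and a uniformly random non-defective with probability $(n\log n)/T_0$. Otherwise it is a $\lceil\log_2N\rceil$-bit checksum. This model is $4N$-bounded, and $T^*=O(T_0)$.

Use $\lfloor T_0\rfloor$ tests. Let $V$ count the pairs formed by an unnamed defective and an unnamed non-defective, with $V=0$ if any checksum occurs. Then
$$\mathbb EV=Kn\Big(1-\frac{\ell+\log n+1}{T_0}\Big)^{\lfloor T_0\rfloor}\to e^{-1}.$$
Any specified $i\le2$ defectives and $j\le2$ non-defectives are all unnamed with probability at most $(1+o(1))K^{-i}n^{-j}$. Thus $\mathbb EV^2\le4+o(1)$, and $\Pr(V>0)\ge e^{-2}/4-o(1)$. The error probability is at least half of this, so $T(0.01)\ge T_0$.

Now use $1+\lceil(1-\kappa/2)T_0\rceil$ tests. Exactly one is a checksum with probability $e^{-1}+o(1)$. Given this, the expected numbers of unnamed defectives and non-defectives are at most $K^{\kappa/2}=\sqrt\ell$ and $N^{\kappa/2}$. With probability at least $1/2$, neither count exceeds four times its bound. The number of sets consistent with the names is then at most
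$$(8N^{\kappa/2})^{4\sqrt\ell}=N^{o(1)},$$
and the checksum eliminates every wrong one with probability $1-o(1)$. The success probability exceeds $0.1$, so $T(0.9)\le(1-\kappa/2)T_0+2$. □

## 5. GENERALIZATIONS

### 5.1. Optimized Designs and At Most $K$ Defectives

The constants in Theorem 3 depend only on $R$. Its conclusions therefore hold when $T(\varepsilon)$ is minimized over any class of symmetric $M$-bounded models. For example, the distribution of the pool size may be optimized separately for each $\varepsilon$.

The average error in [1] is taken over all sets of size at most $K$. When $K=o(N)$, the smaller sets form a vanishing fraction of these. The optimal average error then changes by $o(1)$, so Corollary 4(a) holds for this criterion too.

### 5.2. Models with Latent Variables

Suppose that each defective carries an unknown label, such as a regression coefficient. Assume that the number of defectives with each label is prescribed and is at least $K/J$. Assume also that the laws of the records, now indexed by labelled sets, are symmetric and $M$-bounded. The goal is still to recover $S$.

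Theorem 3 then holds with $D$ replaced by $JD$. Permutations act transitively on labelled sets, so symmetrization is unchanged. Step 0 uses one labelling for each $S$, Lemma 1 applies to each labelled set, and Step 2 permutes only non-defectives. In (11), every defective has an orbit of size at least $K/J$, so $d_1$ is replaced by $Jd_1$. Step 3 then proceeds as before.

## 6. CONCLUSION

For symmetric i.i.d. tests with $K\to\infty$, $K\le N/3$ and polynomially bounded $M$ and $T^*$, the strong converse holds at the true threshold for every noise model. It follows that an achievability proof with success probability only $\exp(-K^{o(1)})$ already gives reliable recovery with the same leading constant.

Our estimators are not computationally efficient, and the argument does not cover adaptive or constant-column designs. The extremal models use checksums over large alphabets. We do not know whether the factor $\log\log K$ is needed for Boolean pools with binary outcomes.
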